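\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1}. \emph{#2}}
\title{The optimal velocity bound for implicit sweeping processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
We determine how fast a solution of the implicit sweeping process $-\dot u\in{\rm N}_{C(t)}(A\dot u+u)$ can move when it starts in $C(0)$ and the convex set $C(t)$ is $1$-Lipschitz for the Hausdorff distance. Over all symmetric coercive operators $A$ with condition number at most $\kappa$ on an infinite-dimensional Hilbert space, the supremum of the speed is
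$$\log\kappa-\tfrac12\log\log\kappa+O(1).$$
The lower bound uses compact sets and an operator with only two eigenvalues. In dimension $n$ the speed is bounded independently of $A$, and the best such bound is exponential in $n$. For translated sets, which correspond to quasistatic evolution variational inequalities, the optimal order is only $\sqrt{\log\kappa}$.
\end{abstract}

\noindent{\bf Keywords} Implicit sweeping process, sharp a priori estimates, viscosity, evolution variational inequalities, Wiener spiral.\\
{\bf AMS subject classifications} 34G25, 47J22, 49J40, 74M10.
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
In Moreau's sweeping process \cite{M71,M77}
\begin{equation}\label{moreau}
-\dot u(t)\in{\rm N}_{C(t)}(u(t)),\qquad u(0)\in C(0),
\end{equation}
a point of a Hilbert space $H$ is pushed by the boundary of a moving closed convex set. The point never moves faster than the set: if $C(\cdot)$ is $L$-Lipschitz for the Hausdorff distance $d_H$, then $u$ is $L$-Lipschitz.

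Motivated by frictional contact of viscoelastic bodies, Adly and Haddad \cite{AH} introduced the implicit sweeping process
\begin{equation}\label{isp}
-\dot u(t)\in{\rm N}_{C(t)}\big(A\dot u(t)+Bu(t)\big)\quad\text{a.e. }t\in[0,T],\qquad u(0)=u_0,
\end{equation}
in which $A$ describes viscosity and $B$ elasticity. We ask what remains of Moreau's velocity bound for \eqref{isp}. Our assumptions are the following.
\begin{itemize}
\item[$(\mathcal H_1)$] $B=I$, and $A$ is linear, bounded and symmetric, with $\ip{Ax}{x}\ge\beta\|x\|^2$ for some $\beta>0$.
\item[$(\mathcal H_2)$] The sets $C(t)$ are nonempty, closed and convex, $d_H(C(t),C(s))\le L|t-s|$ for some $L>0$, and $u_0\in C(0)$.
\end{itemize}
Any bounded symmetric coercive $B$ reduces to $B=I$ on replacing $u$, $C$, $A$ by $B^{1/2}u$, $B^{-1/2}C$, $B^{-1/2}AB^{-1/2}$. Without coercivity of $B$ there is no analogue of Moreau's bound: for $B=0$, $A=\beta$ and $C(t)=\{Lt\}\subset\R$, the speed is $Lt/\beta$.

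Under $(\mathcal H_1)$--$(\mathcal H_2)$, \cite[Theorem 3.1]{AH} provides a unique Lipschitz solution, and its proof gives
\begin{equation}\label{AHbound}
\Lip(u)\le 8L\,\frac T\beta\,e^{T/\beta}.
\end{equation}
Jourani and Vilches \cite{JV} then showed that the process is equivalent to a differential equation. State-dependent, history-dependent and controlled versions are studied in \cite{AHL,MSZ,DMN}. If $A=\beta I$, then \eqref{isp} is the Yosida regularization of \eqref{moreau} used in \cite{M71}, and $\Lip(u)\le L$. In general, the usual energy estimate gives $L\sqrt\kappa$ with $\kappa=\|A\|/\beta$.

The closest lower bounds we know come from the linear case, where $C(t)$ is a singleton. There the question is one of maximal regularity in the supremum norm, whose failure for unbounded generators on Hilbert spaces is due to Baillon \cite{Ba}. By duality, it is also the question of the length of gradient curves of a quadratic function. Gupta, Balakrishnan and Ramdas \cite{GBR} showed that the worst length in dimension $n$ has order $\min\{\sqrt{\log\kappa},\sqrt n\}$.

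We show that a set which changes its shape can do much more, and we compute how much. In infinite dimension, the best bound for $\Lip(u)/L$ is $\log\kappa-\frac12\log\log\kappa$, up to an additive absolute constant (Theorem \ref{main}). The same holds with $\kappa=T/\beta$. So the exponential in \eqref{AHbound} can be lowered to a logarithm, and no further. In dimension $n$, the best bound independent of $A$ and $T$ is exponential in $n$ (Theorem \ref{finite}).

Section 2 contains the two main tools: a monotonicity formula, and a way to build a moving set from a prescribed velocity. The theorems are proved in Section 3. Section 4 shows that for the variational inequalities of \cite{AH}, with coercive elasticity and Lipschitz loads, the optimal order remains $\sqrt{\log\kappa}$.

\section{Notation and preliminaries}
Hilbert spaces are real and separable. For a closed convex set $C$, the relation $w\in{\rm N}_C(y)$ means that $y\in C$ and $\ip{w}{z-y}\le0$ for all $z\in C$. Replacing $u(t)$, $C(t)$, $A$ by $u(\beta t)/(\beta L)$, $C(\beta t)/(\beta L)$, $A/\beta$ normalizes $\beta=L=1$. This preserves $\Lip(u)/L$, $\|A\|/\beta$ and $T/\beta$.

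The first lemma follows by solving \eqref{moreau} forward and backward from time $s$.

\begin{lemma}[\cite{M77}]\label{sel}
Under $(\mathcal H_2)$, for every $s\in[0,T]$ and $y\in C(s)$ there is an $L$-Lipschitz selection $\gamma$ of $C(\cdot)$ with $\gamma(s)=y$.
\end{lemma}

The next two lemmas are needed only in finite dimension. The second is a version of the standard trace bound for the rank, see \cite{Al}.

\begin{lemma}\label{curve}
There are absolute constants $N_0\in\mathbb N$ and $c_0,C_0>0$ such that, for every integer $m\ge1$, some map $\Theta$ from $[0,m]$ to the unit sphere of $\R^{N_0(m+1)}$ satisfies
$$1-C_0|s-s'|\le\ip{\Theta(s)}{\Theta(s')}\le e^{-c_0|s-s'|}.$$
\end{lemma}
\begin{proof}
By Assouad's theorem \cite{As}, the circle $\R/4\mathbb Z$ with the square root of its distance has a bi-Lipschitz embedding into a Euclidean space. Scale the image into the ball of radius $1/2$ and lift it by $z\mapsto(z,\sqrt{1-\|z\|^2})$. We obtain unit vectors $\Theta_1(s)\in\R^{N_0}$ such that $1-\ip{\Theta_1(s)}{\Theta_1(s')}$ is comparable to $|s-s'|$ when $|s-s'|\le2$.

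Let $e_0,\dots,e_m$ be orthonormal, and put $\Theta_2(j+r)=\cos(\pi r/2)e_j+\sin(\pi r/2)e_{j+1}$ for $0\le r\le1$. This map is $\pi/2$-Lipschitz. The products $\ip{\Theta_2(s)}{\Theta_2(s')}$ lie in $[0,1]$ and vanish when $|s-s'|\ge2$. Hence $\Theta=\Theta_1\otimes\Theta_2$ has both properties.
\end{proof}

\begin{lemma}\label{rank}
If $N$ vectors $\theta_i\in\R^n$ satisfy $\frac12\le\|\theta_i\|^2\le2$ and $\sum_{i,j}\ip{\theta_i}{\theta_j}^+\le8N$, then $N\le128n$.
\end{lemma}
\begin{proof}
The entries of the Gram matrix $G$ have a nonnegative sum, so $\sum|G_{ij}|\le16N$. Therefore $N^2/4\le(\operatorname{tr}G)^2\le n\sum G_{ij}^2\le32nN$.
\end{proof}

We turn to a priori estimates. Assume $(\mathcal H_1)$--$(\mathcal H_2)$ with $\beta=L=1$, let $u$ solve \eqref{isp}, and set
$$w=-\dot u,\qquad y=u-Aw,\qquad E=\tfrac12\ip{Aw}{w}.$$
The inclusion $w(t)\in{\rm N}_{C(t)}(y(t))$ says that $y(t)$ is the projection of $u(t)$ onto $C(t)$ for the inner product $\ip{A^{-1}\cdot}{\cdot}$, compare \cite{JV}. This projection is continuous in $t$. So $u$ is of class $C^1$, the inclusion holds for every $t$, and $w(0)=0$. We extend $u$ and $C$ to $t<0$ by their values at $0$.

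Fix $t_0\in[0,T]$. For $\tau\ge0$ define
$$W(\tau)=w(t_0-\tau),\qquad U(\tau)=\int_0^\tau W,\qquad \ell(\tau)=\int_0^\tau\|W\|,\qquad \Phi(\tau)=E(t_0-\tau)-E(t_0),$$
$$F(\tau)=\int_0^\tau\Phi,\qquad \Psi=\Phi+\ell,\qquad R(\tau)=\Big(\frac2{\tau^2}\int_0^\tau\Psi\Big)^{1/2}\quad(\tau>0).$$
By \eqref{energy} below, $\Psi\ge0$. The number $R(\tau)$ measures the speed on $[t_0-\tau,t_0]$.

\begin{lemma}\label{mono}
In this setting, let $\kappa\ge1$ satisfy $\min\{\|A\|,T\}\le\kappa$. Then:
\begin{enumerate}
\item[\rm(i)] $\ell(\tau)^2\le\tau\Psi(\tau)\le2\tau^2R(2\tau)^2$, \ $\int_0^\tau\ell\le\frac12\tau^2R(\tau)$, \ and \ $\tau^2R(\tau)^2\le\|U(\tau)\|^2+2\tau\ell(\tau)$;
\item[\rm(ii)] the function $R(\tau)+\log\tau$ is nondecreasing;
\item[\rm(iii)] $\Psi(\tau)\le\kappa+\tau$ for all $\tau$, and $R(\tau)\le2$ for $\tau\ge\kappa$;
\item[\rm(iv)] $\|\dot u(t_0)\|\le R(1)+2$.
\end{enumerate}
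\end{lemma}
\begin{proof}
Let $t=t_0-\sigma$ and $s=t_0-\tau$. Take the selection $\gamma$ through $y(s)$ given by Lemma \ref{sel}, and put $\Gamma_\tau(\sigma)=y(s)-\gamma(t)$. Then $\Gamma_\tau$ is $1$-Lipschitz and $\Gamma_\tau(\tau)=0$. We have $\ip{w(t)}{\gamma(t)-y(t)}\le0$, where
$$\gamma(t)-y(t)=A(w(t)-w(s))-\big(U(\sigma)-U(\tau)+\Gamma_\tau(\sigma)\big).$$
Since $A$ is symmetric and $A\ge I$, it follows that for all $\sigma,\tau\ge0$
\begin{equation}\label{key}
\Phi(\sigma)-\Phi(\tau)+\tfrac12\|W(\sigma)-W(\tau)\|^2\le\ip{W(\sigma)}{U(\sigma)-U(\tau)+\Gamma_\tau(\sigma)}.
\end{equation}
In particular $\Phi$ is Lipschitz. Letting $\tau\to\sigma$ from both sides gives
\begin{equation}\label{energy}
\big|\dot\Phi-\|W\|^2\big|\le\|W\|,\qquad\text{that is,}\qquad\|W\|^2\le\dot\Psi\le\|W\|^2+2\|W\|\quad\text{a.e.}
\end{equation}
We now integrate in time, as in the proof of the smoothing effect for gradient flows \cite{Br}. Integration of \eqref{key} over $\sigma\in[0,\tau]$, for the pairs $(\sigma,0)$ and $(\sigma,\tau)$, yields
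\begin{align}
F(\tau)&\le\tfrac12\|U(\tau)\|^2+\int_0^\tau\ip{W}{\Gamma_0},\label{fwd}\\
F(\tau)-\tau\Phi(\tau)&\le-\tfrac12\|U(\tau)\|^2+\int_0^\tau\ip{W}{\Gamma_\tau}.\label{bwd}
\end{align}

(i) The first three inequalities follow from \eqref{energy}, the monotonicity of $\Psi$, the identity $\int_0^\tau\ell=\int_0^\tau(\tau-\sigma)\|W\|\,d\sigma$ and Cauchy--Schwarz. For the last one, add this identity to \eqref{fwd} and use $\|\Gamma_0(\sigma)\|\le\sigma$.

(ii) Since $\|\Gamma_0\|+\|\Gamma_\tau\|\le\tau$ on $[0,\tau]$, the sum of \eqref{fwd} and \eqref{bwd} gives $2F\le\tau\Psi$. Hence
$$\frac d{d\tau}R^2=\frac2{\tau^3}\Big(\tau\Psi-2F-2\int_0^\tau\ell\Big)\ge-\frac4{\tau^3}\int_0^\tau\ell\ge-\frac{2R}\tau.$$
Thus $\sqrt{R^2+\delta}+\log\tau$ is nondecreasing for each $\delta>0$, and we let $\delta\to0$.

(iii) By \eqref{energy}, $\dot E\le\|w\|-\|w\|^2$. The right side is at most $1/4$, and is negative when $E>\|A\|/2$. So $\Phi\le\sup E\le\kappa/2$. As $\ell\le(\tau+\Psi)/2$, we get $\Psi\le\kappa+\tau$ and $R^2\le1+2\kappa/\tau$.

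(iv) Write $W_0=W(0)$. For $\sigma=0$, \eqref{key} gives
$$\tfrac12\|W_0-W(\tau)\|^2+\ip{W_0}{U(\tau)}\le\Phi(\tau)+\tau\|W_0\|.$$
Multiply the first term by $1-\tau$ and integrate over $[0,1]$. Since $\int_0^1U=\int_0^1(1-\tau)W$, the mixed terms cancel:
$$\tfrac14\|W_0\|^2+\tfrac12\int_0^1(1-\tau)\|W\|^2d\tau\le F(1)+\tfrac12\|W_0\|.$$
By \eqref{energy}, the integral is at least $F(1)-\int_0^1\ell$. Therefore $\|W_0\|^2-2\|W_0\|\le R(1)^2$, which implies (iv).
\end{proof}

The last lemma produces our examples. Recovering a convex object from pairwise inequalities is the idea of convex interpolation, see \cite{THG}. Here the speed of the set must be controlled as well. The variable $x$ is a logarithmic time, related to $t$ by $t=1-e^{-x}$.

\begin{lemma}\label{real}
For each $\Lambda\ge1$ there is $\Lambda'\ge1$ with the following property. Let $H_0$ be a Hilbert space and $X>0$. Let $w,p,q:[0,X]\to H_0$ and $g:[0,X]\to\R$ be continuous, and let $h\in C^1([0,X])$ be nondecreasing. Assume that
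\begin{itemize}
\item[$(\mathcal R_1)$] $\|p\|\le1$, $\|q\|\le1$, $\|w(0)\|\le3/4$, and $|g(x)|+h'(x)\le\Lambda(1+x)^2$;
\item[$(\mathcal R_2)$] $\ip{w(x)}{w(x)-w(z)}\le\Lambda|h(x)-h(z)|$ for all $x,z$;
\item[$(\mathcal R_3)$] $\ip{w(z)}{w(x)-p(x)}\le g(x)$ for $x\le z$;
\item[$(\mathcal R_4)$] for $x\le z$,
$$\int_x^ze^{-s}\big[\ip{w(x)}{w(s)+q(s)}-g(s)\big]ds\ge e^{-z}\big(h(z)-h(x)\big)+\frac{e^{-x}-e^{-z}}{\Lambda(1+x)}.$$
\end{itemize}
Then there are data in $H=H_0\times\R$ satisfying $(\mathcal H_1)$--$(\mathcal H_2)$ with $L=1$, such that each $C(t)$ is compact, $A-\beta I$ has rank one, $\max\{\|A\|,T\}\le\Lambda'e^X\beta$, and $\Lip(u)\ge\|w(X)\|$.
\end{lemma}
\begin{proof}
Constants $c_\Lambda$ depend only on $\Lambda$. Put $\beta=e^{-X}/(2\Lambda)$ and
$$y(x)=-\beta w(x)-\int_0^xe^{-s}w(s)\,ds,\qquad
\gamma_z(x)=y(z)-\begin{cases}\int_x^ze^{-s}q(s)\,ds,&x\le z,\\[1mm] \int_z^xe^{-s}p(s)\,ds,&x\ge z.\end{cases}$$
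Each $\gamma_z$ is $1$-Lipschitz as a function of $t=1-e^{-x}$. Put also
$$G(x)=\beta\Lambda h(x)+\int_0^xe^{-s}\Big(g(s)+\frac1{2\Lambda(1+s)}\Big)ds,\qquad m(x,z)=\Big|\int_x^z\frac{e^{-s}\,ds}{2\Lambda(1+s)}\Big|.$$
We claim that
\begin{equation}\label{margin}
\ip{w(x)}{\gamma_z(x)-y(x)}\le G(x)-G(z)-m(x,z).
\end{equation}
If $z\le x$, then $\gamma_z(x)-y(x)=\beta(w(x)-w(z))+\int_z^xe^{-s}(w-p)\,ds$, and $(\mathcal R_2)$, $(\mathcal R_3)$ give \eqref{margin}. If $z\ge x$, then $\gamma_z(x)-y(x)=\beta(w(x)-w(z))-\int_x^ze^{-s}(w+q)\,ds$. By $(\mathcal R_2)$ and $(\mathcal R_4)$, the left side of \eqref{margin} is then at most
$$(\beta\Lambda-e^{-z})\big(h(z)-h(x)\big)-\int_x^ze^{-s}g\,ds-2m(x,z).$$
This gives \eqref{margin} because $e^{-z}\ge2\beta\Lambda$.

The term $G(x)-G(z)$ is removed by one additional, slowly relaxing coordinate. For $\alpha\ge1$, let $\xi$ solve
$$\alpha\xi'+e^{-x}(1+\xi)=-16G',\qquad\xi(X)=0.$$
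Since $|G'(x)|\le2\Lambda(1+x)^2e^{-x}$, variation of constants gives $|\xi(x)|\le c_\Lambda\alpha^{-1}(1+x)^2e^{-x}$. With $x_0=\min\{x,z\}$ we also have
$$|G(z)-G(x)|\le c_\Lambda(1+x_0)^2|e^{-x}-e^{-z}|,\qquad|e^{-x}-e^{-z}|\le c_\Lambda(1+x_0)\,m(x,z).$$
As $(1+x)^5e^{-x}$ is bounded, we can fix $\alpha$, depending only on $\Lambda$, so that
\begin{equation}\label{xi}
|\xi(x)|\le1,\qquad|\xi(x)|\,|G(z)-G(x)|\le m(x,z)\qquad\text{for all }x,z.
\end{equation}
On $H_0\times\R$ let $A={\rm diag}(\beta I,\alpha)$. For $t=1-e^{-x}$ define
$$\mathbf w(t)=\Big(w(x),\frac{1+\xi(x)}4\Big),\qquad\mathbf y(t)=\big(y(x),4G(x)\big),\qquad u=\mathbf y+A\mathbf w,$$
$$C(t)=\overline{\rm co}\,\big\{\big(\gamma_z(x),4G(z)\big):0\le z\le X\big\}.$$
Then $\dot u=-\mathbf w$. The sets $C(t)$ are compact, move $1$-Lipschitz continuously, and contain $\mathbf y(t)$. By \eqref{margin} and \eqref{xi},
$$\big\langle\mathbf w(t),(\gamma_z(x),4G(z))-\mathbf y(t)\big\rangle\le\xi(x)\big(G(z)-G(x)\big)-m(x,z)\le0.$$
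So $-\dot u\in{\rm N}_{C(t)}(A\dot u+u)$ on $[0,1-e^{-X}]$.

It remains to start from rest. For $-10\alpha\le t\le0$, put $\mathbf w(t)=(1+t/(10\alpha))\mathbf w(0)$ and extend $u$ continuously by $\dot u=-\mathbf w$. Set $\mathbf y=u-A\mathbf w$ and $C(t)=C(0)+\mathbf y(t)-\mathbf y(0)$. The inclusion persists, because ${\rm N}_{C(0)}(\mathbf y(0))$ is a cone. Moreover
$$\|\dot{\mathbf y}\|\le\tfrac{11}{10}\|\mathbf w(0)\|\le\tfrac{11}{10}\cdot\tfrac{\sqrt{13}}4<1.$$
At $t=-10\alpha$ we have $u=\mathbf y\in C(t)$. After a shift of time, the conclusion holds with $T\le11\alpha$ and $\Lambda'=22\alpha\Lambda$.
\end{proof}

\section{Main results}
The first theorem gives the best velocity bound for \eqref{isp} up to an additive constant.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following holds for every $\kappa\ge3$.
\begin{enumerate}
\item[\rm(i)] Assume $(\mathcal H_1)$--$(\mathcal H_2)$ and $\min\{\|A\|,T\}\le\kappa\beta$. Then the solution of \eqref{isp} satisfies $\Lip(u)\le L(\log\kappa+4)$ and
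$$\Lip(u)\le L\big(\log\kappa-\tfrac12\log\log\kappa+c\big).$$
\item[\rm(ii)] Let $\dim H=\infty$ and $\beta,L>0$. There are data satisfying $(\mathcal H_1)$--$(\mathcal H_2)$ and $\max\{\|A\|,T\}\le\kappa\beta$, with compact sets $C(t)$ and with $A-\beta I$ of rank at most one, such that
$$\Lip(u)\ge L\big(\log\kappa-\tfrac12\log\log\kappa-c\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii). All constants in $O(\cdot)$ are absolute.

\step{1}{The leading term.} Normalize $\beta=L=1$ and fix $t_0$. By Lemma \ref{mono}(ii)--(iii),
\begin{equation}\label{Rlog}
R(\tau)\le2+\log(\kappa/\tau)\qquad(0<\tau\le\kappa).
\end{equation}
Lemma \ref{mono}(iv) now gives $\|\dot u(t_0)\|\le\log\kappa+4$.

\step{2}{The second term.} We use the variable $x=\log(\kappa/\tau)\in[1,X]$, where $X=\log\kappa$. A prime denotes $d/dx=-\tau\,d/d\tau$. Set
$$V=\frac U\tau,\quad k=\frac{\Gamma_0}\tau,\quad\eta=\dot\Gamma_0,\quad\varphi=\frac F{\tau^2},\quad P=\frac1{\tau^2}\int_0^\tau\|U\|,\quad Q=\frac1{\tau^2}\int_0^\tau\ip U\eta.$$
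Then $\|k\|\le1$, $\|\eta\|\le1$, and
\begin{equation}\label{odes}
V'=V-W,\qquad k'=k-\eta,\qquad P'=2P-\|V\|,\qquad Q'=2Q-\ip V\eta.
\end{equation}
By \eqref{Rlog} and Lemma \ref{mono}(i), the quantities $R$, $\ell/\tau$, $\|V\|$, $P$, $Q$ and $R^2-2\varphi$ are $O(x)$, while $\Psi/\tau=O(x^2)$. Write $f_1\simeq f_2$ if $\int_1^X(f_1-f_2)\,dx=O(1)$.

We first show that
\begin{equation}\label{small}
x^{-2}\ip V{k'}\simeq0.
\end{equation}
We have $\|V'\|^2=\|W\|^2-\|V\|^2+(\|V\|^2)'$ and $\|W\|^2\le\dot\Psi=R^2-(\frac12R^2+\Psi/\tau)'$. Since $R^2-\|V\|^2\le2\ell/\tau$, this gives
$$\|V'\|^2\le O(x)+Z',\qquad Z=\|V\|^2-\tfrac12R^2-\Psi/\tau=O(x^2).$$
Integration by parts yields $\int_1^Xx^{-5/2}\|V'\|^2dx=O(1)$. By Cauchy--Schwarz, $\int_1^Xx^{-2}\|V'\|\,dx=O(1)$. Another integration by parts proves \eqref{small}.

Next, integrate by parts in \eqref{fwd} and \eqref{bwd}, and divide by $\tau^2$. This gives
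$$\varphi-\tfrac12\|V\|^2\le\ip Vk-Q,\qquad\varphi'\le\varphi-\tfrac12\|V\|^2+P.$$
Add $1-1/x$ times the first inequality to the second, and divide by $x$:
\begin{equation}\label{comb}
\Big(\frac\varphi x\Big)'\le-\frac{\|V\|^2}{2x^2}+\frac Px+\Big(\frac1x-\frac1{x^2}\Big)\big(\ip Vk-Q\big).
\end{equation}
By \eqref{odes} and integration by parts,
$$\frac P{x^2}\simeq\frac{\|V\|}{2x^2},\qquad\frac Px\simeq\frac{\|V\|}{2x}+\frac P{2x^2}\simeq\Big(\frac1{2x}+\frac1{4x^2}\Big)\|V\|.$$
The same relations hold with $Q$ and $\ip V\eta$ in place of $P$ and $\|V\|$. Put $d=2k-\eta$, so that $k=d-k'$ and $\eta=d-2k'$. Using \eqref{small}, we see that the right side of \eqref{comb} is equivalent under $\simeq$ to
$$-\frac{\|V\|^2}{2x^2}+\Big(1+\frac1{2x}\Big)\frac{\|V\|}{2x}+\Big(1-\frac3{2x}\Big)\frac{\ip Vd}{2x}.$$
Now $\|d\|^2=\|\eta\|^2+4\ip k{k'}\le1+2(\|k\|^2)'$. By Young's inequality, the last display is therefore at most
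$$\frac14\Big(1+\frac1{2x}\Big)^2+\frac14\Big(1-\frac3{2x}\Big)^2\big(1+2(\|k\|^2)'\big)\simeq\frac12-\frac1{2x}.$$
Integrate \eqref{comb} over $[1,X]$. The endpoint $x=X$ corresponds to $\tau=1$, so
$$R(1)^2\le X^2-X\log X+O(X).$$
Since $R(1)\le X/2+R(1)^2/(2X)$, Lemma \ref{mono}(iv) completes the proof of (i).

\step{3}{Construction of the velocity.} Let $K\ge10^4$ be a constant, to be fixed in Step 4. Define $\rho:\R\to(0,\infty)$ by
\begin{equation}\label{rho}
\rho(x)+\tfrac12\log\rho(x)-\frac K{\rho(x)}=x+c_K,
\end{equation}
where $c_K$ is chosen so that $\rho(0)=1/2$. Put
$$D=\rho^2+\frac\rho2+K,\qquad\psi=\rho'=\frac{\rho^2}D\le1,\qquad h=\rho^2,\qquad\omega=\frac{h'}h=\frac{2\rho}D\le K^{-1/2}.$$
Then $h(-\infty)=0$, and direct computation gives
\begin{equation}\label{ident}
\rho\omega=2\psi,\qquad2\rho=h'+\psi+K\omega,
\end{equation}
\begin{equation}\label{hsecond}
\frac{h''}2=\psi\,\frac{\rho^4+\rho^3+3K\rho^2}{D^2}\le\psi\Big(1+\frac{K\omega^2}4\Big)\le\psi+\sqrt K\,\omega.
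\end{equation}
In $H_0=L^2(\R,h'(\zeta)\,d\zeta)$ consider
$$\chi_x(\zeta)=\mathbf 1_{\{\zeta\le x\}},\qquad\phi_x(\zeta)=e^{x-\zeta}\mathbf 1_{\{\zeta>x\}},\qquad\pi_x(\zeta)=(1-e^{\zeta-x})^+.$$
With $\lambda(x)=1/\|\chi_x+\phi_x\|$ and $\nu(x)=1/\|\pi_x\|$, define
$$w(x)=\chi_x+\lambda(x)\phi_x,\qquad p(x)=\lambda(x)(\chi_x+\phi_x),\qquad q(x)=\nu(x)\pi_x,\qquad g=(1-\lambda)h.$$
These maps are continuous, and $\|w\|\ge\rho$. The curve $x\mapsto\chi_x$ is the Wiener spiral of Kolmogorov \cite{Ko}. The corrections to it serve to reach the coefficient $\frac12$ in the second term.

We have $w(x)-p(x)=(1-\lambda(x))\chi_x$. For $z\ge x$, the function $w(z)$ equals $1$ on $(-\infty,x]$. Hence $(\mathcal R_3)$ holds with equality.

\step{4}{Verification of $(\mathcal R_4)$.} In this step the implied constants, and the constants $c_1,c_2$, do not depend on $K$ once $K$ is large. From $d/dx=\frac\omega2\rho\,d/d\rho$ we get $|\omega'|\le\omega^2/2$ and $\omega''=O(\omega^3)$. Hence $h''=O(h\omega^2)$ and $h'''=O(h\omega^3)$. The ratios $h(x+r)/h(x)$ and $\omega(x+r)/\omega(x)$ lie between $e^{-|r|/100}$ and $e^{|r|/100}$. Also $\rho\omega^2\le2\omega$ and $h\omega^3\le4\omega$.

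Functions written without argument are evaluated at $x$. Since $h'(x+r)=h'+O(h\omega^2e^{|r|/10})$,
\begin{align*}
\|\phi_x\|^2&=\int_0^\infty e^{-2r}h'(x+r)\,dr=\tfrac12h'+O(h\omega^2),\\
\|\pi_x\|^2&=h-\int_0^\infty(2e^{-r}-e^{-2r})h'(x-r)\,dr=h-\tfrac32h'+O(h\omega^2).
\end{align*}
Consequently
$$\lambda=\rho^{-1}\big(1-\tfrac14\omega+O(\omega^2)\big),\qquad\nu=\rho^{-1}\big(1+\tfrac34\omega+O(\omega^2)\big).$$
Let $s=x+r$ with $r\ge0$. In the same way,
\begin{gather*}
(\rho(s)/\rho)^{\pm1}=1\pm\tfrac12\omega r+O(\omega^2e^{r/10}),\qquad\omega(s)=\omega+O(\omega^2e^{r/10}),\\
\ip{\phi_x}{\chi_s}=(1-e^{-r})h'+O(h\omega^2),\qquad\ip{\chi_x}{\pi_s}=h-e^{-r}h'+O(h\omega^2).
\end{gather*}
Both $\ip{\phi_x}{\phi_s}$ and $\ip{\phi_x}{\pi_s}$ lie between $0$ and $\int\phi_x\,dh=O(h\omega)$. Substituting and using $\rho\omega=2\psi$, we obtain
\begin{align*}
\ip{w(x)}{w(s)}&=h+2\psi(1-e^{-r})+O(\omega e^{r/2}),\\
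\ip{w(x)}{q(s)}&=\rho+\psi\big(\tfrac32-r-2e^{-r}\big)+O(\omega e^{r/2}),\\
g(s)&=h(s)-\rho-\psi\big(r-\tfrac12\big)+O(\omega e^{r/2}).
\end{align*}
So the bracket in $(\mathcal R_4)$ equals
$$\mathcal B(r)=2\rho-\big(h(x+r)-h\big)+\psi(3-4e^{-r})+O(\omega e^{r/2}).$$
Taylor's formula and \eqref{hsecond} give
\begin{equation}\label{taylor}
h(x+r)-h\le h'r+\psi r^2+c_1\sqrt K\,\omega\,re^{r/4}.
\end{equation}
Together with \eqref{ident}, this yields
$$\mathcal B(r)\ge h'(1-r)+\psi(4-4e^{-r}-r^2)+\omega\big(K-c_2\sqrt K\,e^{r/2}\big).$$
Let $Y=z-x\ge0$. We have
$$\int_0^Ye^{-r}(1-r)\,dr=Ye^{-Y},\qquad\int_0^Ye^{-r/2}dr\le2(1-e^{-Y}),$$
$$\int_0^Ye^{-r}(4-4e^{-r}-r^2)\,dr=e^{-Y}\big(Y^2+2(Y-1+e^{-Y})\big)\ge Y^2e^{-Y}.$$
Using \eqref{taylor} at $r=Y$, and $Ye^{-Y/2}\le1-e^{-Y}$, we conclude that
$$\int_0^Ye^{-r}\mathcal B(r)\,dr\ge e^{-Y}\big(h(z)-h(x)\big)+\omega\big(K-(c_1+2c_2)\sqrt K\big)(1-e^{-Y}).$$
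Fix $K$ so large that $K-(c_1+2c_2)\sqrt K\ge1$ and $\|w(0)\|^2=\frac14+O(K^{-1/2})\le\frac9{16}$. For $x\ge0$ we have $\frac12\le\rho\le\frac12+x$, so $(1+x)\omega(x)$ is bounded below by a positive constant. Multiplication by $e^{-x}$ gives $(\mathcal R_4)$ with an absolute $\Lambda$.

\step{5}{Conclusion.} For $x\ge0$ we have $\lambda\le1/\rho\le2$. Thus $|g|\le h\le(1+x)^2$ and $h'\le2\rho$, which proves $(\mathcal R_1)$.

To check $(\mathcal R_2)$, note that $(\lambda^{-2})'=2\|\phi_x\|^2$, so $-\lambda\le\lambda'\le0$. For fixed $\zeta$, the function $x\mapsto w(x)(\zeta)$ on $[0,\infty)$ takes values in $[0,2]$. Its only possible jump is at $x=\zeta$, and has size at most $1$. Elsewhere its derivative $(\lambda+\lambda')\phi_x(\zeta)$ lies in $[0,2\phi_x(\zeta)]$. Therefore
$$|\ip{w(x)}{w(x)-w(z)}|\le2\int_\R|w(x)-w(z)|\,dh\le2\Big|\int_x^z\Big(h'(s)+2\int_\R\phi_s\,dh\Big)ds\Big|.$$
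Since $\int\phi_s\,dh=O(h'(s))$, this is $(\mathcal R_2)$.

So Lemma \ref{real} applies on every interval $[0,X]$, with one absolute constant $\Lambda$. For large $\kappa$ take $X=\log(\kappa/\Lambda')$. By \eqref{rho},
$$\Lip(u)\ge\rho(X)\ge X-\tfrac12\log\big(X+\tfrac12\big)+c_K.$$
Rescaling gives (ii). For bounded $\kappa$, the asserted lower bound is negative once $c$ is large.
\end{proof}

The example above uses a velocity with orthogonal increments, which requires infinite dimension. The second theorem describes what happens in $\R^n$. Part (i) is in the spirit of the bound of Manselli and Pucci \cite{MP} for the length of steepest descent curves.

\begin{theorem}\label{finite}
Let $\dim H=n$ with $1\le n<\infty$.
\begin{enumerate}
\item[\rm(i)] Under $(\mathcal H_1)$--$(\mathcal H_2)$, we have $\Lip(u)\le2^{128n+4}L$, whatever $A$ and $T$ are.
\item[\rm(ii)] There is an absolute constant $c>0$ such that, for all $\kappa\ge3$ and $\beta,L>0$, some data satisfying $(\mathcal H_1)$--$(\mathcal H_2)$ and $\max\{\|A\|,T\}\le\kappa\beta$ have
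$$\Lip(u)\ge cL\min\{\log\kappa,\ e^{cn}\}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
The two assertions are proved in turn.

\step{1}{The upper bound.} Normalize $\beta=L=1$, fix $t_0$, and suppose that $R(1)\ge2^{N+2}$ for an integer $N\ge1$. For $3\le j\le N+2$, put $R_j=2^j$ and let $\tau_j$ be the largest $\tau$ with $R(\tau)=R_j$. It exists by Lemma \ref{mono}(iii), and $R\le R_j$ on $[\tau_j,\infty)$. The $\tau_j$ decrease with $j$. Lemma \ref{mono}(i) gives
$$\Psi(\tau_j)\le2\tau_jR_j^2,\qquad\ell(\tau_j)\le\sqrt2\,\tau_jR_j,\qquad\tfrac12\le\|\theta_j\|^2\le2,\quad\text{where }\theta_j=\frac{U(\tau_j)}{\tau_jR_j}.$$
Let $i<j$. By Lemma \ref{mono}(ii), $\tau_j/\tau_i\le e^{R_i-R_j}\le e^{-R_j/2}\le1/R_j$. Integrate \eqref{key} with $\tau=\tau_i$ over $\sigma\in[0,\tau_j]$. Since $-F(\tau_j)\le\int_0^{\tau_j}\ell\le\tau_i\ell(\tau_j)$, we get
$$\ip{U(\tau_i)}{U(\tau_j)}\le\tau_j\Psi(\tau_i)+\tfrac12\|U(\tau_j)\|^2+2\tau_i\ell(\tau_j)\le\tau_i\tau_j\big(2R_i^2+4R_j\big).$$
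Hence $\ip{\theta_i}{\theta_j}\le2\cdot2^{i-j}+4\cdot2^{-i}$, and
$$\sum_{i,j}\ip{\theta_i}{\theta_j}^+\le2N+2(2N+N)=8N.$$
Lemma \ref{rank} gives $N\le128n$. So $R(1)<2^{128n+3}$, and (i) follows from Lemma \ref{mono}(iv).

\step{2}{The lower bound.} The data $A=I$, $T=1$, $C(t)=\{te_1\}$ give $\Lip(u)=1-1/e$. We may therefore assume that $n$ and $\kappa$ exceed any fixed constants. Take $m=\lfloor(n-1)/N_0\rfloor-1$, and regard the curve $\Theta$ of Lemma \ref{curve} as a curve in $H_0=\R^{n-1}$. For a small $\delta\in(0,1]$ put
$$X=\min\Big\{\log\frac\kappa{\Lambda'},\ \frac{e^{c_0m}-1}{2\delta}\Big\},\qquad\rho(x)=\tfrac12+\delta x,\qquad\theta(x)=\Theta\big(c_0^{-1}\log(2\rho(x))\big).$$
Here $\Lambda'$ corresponds in Lemma \ref{real} to the absolute constant $\Lambda$ found below. Let $0\le x\le s\le X$ and $d=\rho(s)-\rho(x)=\delta(s-x)$. With $C_1=C_0/c_0$ we have
$$1-C_1\frac d{\rho(x)}\le\ip{\theta(x)}{\theta(s)}\le\frac{\rho(x)}{\rho(s)}.$$
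Choose $w=\rho\theta$, $p=0$, $q=\theta$ and $g=h=\rho^2$. Then $(\mathcal R_1)$ is clear, and the upper estimate above is $(\mathcal R_3)$. The lower estimate gives
$$\|w(s)-w(x)\|^2\le d^2+2C_1\rho(s)d\le(1+2C_1)\big(h(s)-h(x)\big).$$
This implies $(\mathcal R_2)$, because $2\ip{w(x)}{w(x)-w(z)}=h(x)-h(z)+\|w(x)-w(z)\|^2$. Finally, since $\frac12\le\rho(s)\le\rho(x)(1+2d)$, there is an absolute constant $C_2$ such that
\begin{align*}
\ip{w(x)}{w(s)+q(s)}-g(s)-h'(s)&\ge\rho(x)-\rho(s)d-C_1(\rho(s)+1)d-2\delta\rho(s)\\
&\ge\rho(x)\big(1-C_2\delta e^{(s-x)/2}\big).
\end{align*}
Fix $\delta\le1/(4C_2)$, multiply by $e^{-s}$, and integrate over $[x,z]$. The right side contributes at least $\frac14(e^{-x}-e^{-z})$, and $\int_x^ze^{-s}h'\,ds\ge e^{-z}(h(z)-h(x))$. This proves $(\mathcal R_4)$. Lemma \ref{real} gives $\Lip(u)\ge\delta X$, and (ii) follows by rescaling.
\end{proof}

\begin{remark}
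By Theorem \ref{finite}, a dimension of order $\log\log\kappa$ is necessary and sufficient for a speed of order $L\log\kappa$. We have not determined the best base of the exponential.
\end{remark}

\section{Application to quasistatic variational inequalities}
Consider the problem of finding $u$ with $u(0)=u_0$ such that, for a.e. $t\in[0,T]$,
\begin{equation}\label{evi}
a(\dot u,v-\dot u)+b(u,v-\dot u)+J(v)-J(\dot u)\ge\ip{f(t)}{v-\dot u}\qquad\text{for all }v\in H.
\end{equation}
We write $\|v\|_b=b(v,v)^{1/2}$ and make the following assumptions.
\begin{itemize}
\item[$(\mathcal V_1)$] The bilinear forms $a,b$ are continuous and symmetric, $b$ is coercive, and $\beta\|v\|_b^2\le a(v,v)\le\kappa\beta\|v\|_b^2$ for some $\beta>0$ and $\kappa\ge1$.
\item[$(\mathcal V_2)$] $J:H\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and positively homogeneous, with $J(0)=0$.
\item[$(\mathcal V_3)$] $|\ip{f(t)-f(s)}v|\le L|t-s|\,\|v\|_b$ and $b(u_0,v)+J(v)\ge\ip{f(0)}v$ for all $s,t$ and $v$.
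\end{itemize}
Take $b$ as the inner product of $H$, and represent $f$ accordingly. Since $J$ is the support function of $\partial J(0)$, problem \eqref{evi} is then \eqref{isp} with $B=I$ and $C(t)=f(t)-\partial J(0)$, as in \cite[Section 4]{AH}. This set moves by translation, which lowers the bound of Theorem \ref{main}.

\begin{proposition}\label{trans}
Under $(\mathcal V_1)$--$(\mathcal V_3)$, the solution of \eqref{evi} satisfies
$$\|\dot u(t)\|_b\le L\big(\sqrt{\log\kappa}+5\big)\qquad\text{for all }t\in[0,T].$$
Among bounds independent of the dimension, the order $\sqrt{\log\kappa}$ is optimal.
\end{proposition}
\begin{proof}
Normalize $\beta=L=1$. In the proof of Lemma \ref{mono} we may use the selections $\gamma(t)=y(s)+f(t)-f(s)$. Then $\Gamma_\tau(\sigma)=\Gamma_0(\sigma)-\Gamma_0(\tau)$. With $\eta=\dot\Gamma_0$, inequality \eqref{key} gives
$$\dot\Phi=\ip W{W+\eta}\quad\text{a.e.},\qquad\Phi(\tau)\le\ip{W(\tau)}{U(\tau)+\Gamma_0(\tau)}.$$
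Writing $\Delta=W(\sigma)-W(\tau)$, we deduce
$$0\ge2\int_0^\tau\ip\Delta{W(\sigma)+\eta(\sigma)}\,d\sigma=\int_0^\tau\big(\|W(\sigma)\|^2-\|W(\tau)\|^2+\|\Delta+\eta\|^2-\|\eta\|^2\big)d\sigma.$$
So $S(\tau)=\tau^{-1}\int_0^\tau\|W\|^2$ satisfies $\tau\dot S=\|W\|^2-S\ge-1$. By Lemma \ref{mono}(iii), $S(\kappa)\le2$. Hence $S(\tau)\le2+\log(\kappa/\tau)$ for $\tau\le\kappa$. By \eqref{energy}, $\Psi\le\tau(\sqrt S+1)^2$, and Minkowski's inequality yields
$$R(1)\le1+\Big(\int_0^12\tau S\,d\tau\Big)^{1/2}\le1+\sqrt{\log\kappa+5/2}.$$
The estimate follows from Lemma \ref{mono}(iv).

Optimality is the known linear phenomenon, compare \cite{GBR}. Take $H=\R^N$, $J=0$, $B=I$, $A={\rm diag}(1,2,\dots,2^{N-1})$, $T=2^N$ and $u_0=f(0)=0$. Let $\dot f(t)=e_j$ when $2^{j-1}<T-t<2^j$, for $1\le j\le N$, and $\dot f(t)=0$ when $T-t<1$. Then $A\dot u+u=f$, and every coordinate of $\dot u(T)$ equals $e^{-1}-e^{-2}$. Thus $\|\dot u(T)\|\ge\sqrt N/5$, with $L=1$ and $\kappa=2^{N-1}$.
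\end{proof}

\begin{example}
In the antiplane problem with Tresca friction \cite{AH,SM}, $H$ consists of the functions of $H^1(\Omega)$ that vanish on the clamped part of the boundary. The forms are
$$a(u,v)=\int_\Omega\vartheta\,\nabla u\cdot\nabla v\,dx,\qquad b(u,v)=\int_\Omega\mu\,\nabla u\cdot\nabla v\,dx,$$
where the viscosity $\vartheta$ and the shear modulus $\mu$ are bounded and bounded away from zero. Assume $(\mathcal V_3)$, and suppose that the retardation time $\vartheta/\mu$ lies in $[\beta,\kappa\beta]$ almost everywhere. Proposition \ref{trans} gives
$$\Big(\int_\Omega\mu\,|\nabla\dot u(t)|^2dx\Big)^{1/2}\le L\big(\sqrt{\log\kappa}+5\big).$$
This estimate does not depend on $T$ or on the friction bound. It is unchanged when $\vartheta$ is multiplied by a small constant, so it is uniform in the vanishing viscosity limit.
\end{example}

\begin{thebibliography}{99}
\bibitem{AH} \textsc{S. Adly and T. Haddad}, {\em An implicit sweeping process approach to quasistatic evolution variational inequalities}, SIAM J. Math. Anal. 50 (2018), 761--778; arXiv:1805.04279.

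\bibitem{AHL} \textsc{S. Adly, T. Haddad and B. K. Le}, {\em State-dependent implicit sweeping process in the framework of quasistatic evolution quasi-variational inequalities}, J. Optim. Theory Appl. 182 (2019), 473--493.

\bibitem{Al} \textsc{N. Alon}, {\em Perturbed identity matrices have high rank: proof and applications}, Combin. Probab. Comput. 18 (2009), 3--15.

\bibitem{As} \textsc{P. Assouad}, {\em Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111 (1983), 429--448.

\bibitem{Ba} \textsc{J.-B. Baillon}, {\em Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach}, C. R. Acad. Sci. Paris S\'er. A 290 (1980), 757--760.

\bibitem{Br} \textsc{H. Brezis}, {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{DMN} \textsc{Y. Dang, B. S. Mordukhovich and D. Nguyen}, {\em Optimization of a perturbed implicit sweeping process by constrained discontinuous controls}, arXiv:2610.21384 (2026).

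\bibitem{GBR} \textsc{C. Gupta, S. Balakrishnan and A. Ramdas}, {\em Path length bounds for gradient descent and flow}, J. Mach. Learn. Res. 22 (2021); arXiv:1908.01089.

\bibitem{JV} \textsc{A. Jourani and E. Vilches}, {\em A differential equation approach to implicit sweeping processes}, J. Differential Equations 266 (2019), 5168--5184.

\bibitem{Ko} \textsc{A. N. Kolmogorov}, {\em Wienersche Spiralen und einige andere interessante Kurven im Hilbertschen Raum}, C. R. (Doklady) Acad. Sci. URSS 26 (1940), 115--118.

\bibitem{MP} \textsc{P. Manselli and C. Pucci}, {\em Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata 38 (1991), 211--227.

\bibitem{MSZ} \textsc{S. Mig\'orski, M. Sofonea and S. Zeng}, {\em Well-posedness of history-dependent sweeping processes}, SIAM J. Math. Anal. 51 (2019), 1082--1107.

\bibitem{M71} \textsc{J. J. Moreau}, {\em Rafle par un convexe variable I}, S\'em. Anal. Convexe Montpellier (1971), Expos\'e 15.

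\bibitem{M77} \textsc{J. J. Moreau}, {\em Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations 26 (1977), 347--374.

\bibitem{SM} \textsc{M. Sofonea and A. Matei}, {\em Variational Inequalities with Applications: A Study of Antiplane Frictional Contact Problems}, Springer, New York, 2009.

\bibitem{THG} \textsc{A. B. Taylor, J. M. Hendrickx and F. Glineur}, {\em Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017), 307--345.
\end{thebibliography}
\end{document}
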